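# THE LENGTH OF ARBITRARY DESCENTS FOR A SEPARABLE CONVEX FUNCTION OVER A FINITE JUMP SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract** A separable convex function over a finite jump system $(E,\mathcal F)$ can be minimized by improving moves of $\ell_1$-length at most two. Ando, Fujishige and Naitoh showed that a greedy choice of moves needs at most $N$ of them, where $N$ is the sum of the ranges of the coordinates over $\mathcal F$. We study the worst case when the moves are chosen arbitrarily. Let $n=|E|$ and let $f$ be the bisubmodular function of the convex hull of $\mathcal F$. We prove that the number of moves is at most

$$\sum_{(X,Y)\in 3^E} f(X,Y)\le 3^{n-1}N .$$

The exponential factor is necessary. When $N$ is large compared with $n$, its base is exactly $2$ for base polyhedra and lies between $\sqrt6$ and $3$ for jump systems. When $n$ grows with $N$, the worst case is $N^{1+o(1)}$ if and only if $n=o(\log N)$, and it is $N^{2-o(1)}$ if $n/\log N\to\infty$.

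## 1. Introduction

Jump systems, due to A. Bouchet and W. H. Cunningham [4], are sets of integral points with an exchange property shared by delta-matroids and integral polymatroids. K. Ando, S. Fujishige and T. Naitoh [2] proved that a local minimum of a separable convex function over a finite jump system $(E,\mathcal F)$ is a global one. Hence any sequence of improving local moves, continued as long as possible, ends at an optimal solution. For a particular greedy rule they bounded the number of moves by

$$N=\sum_{e\in E}\{f(\{e\},\emptyset)+f(\emptyset,\{e\})\},\tag{1.1}$$

where $f$ is the bisubmodular function of the convex hull of $\mathcal F$.

Later work has sought better algorithms. Shioura and Tanaka [11] gave one that runs in polynomial time. Minamikawa [9] refined the greedy rule so that it follows a shortest path to a nearest optimal solution. We ask instead how much is lost if no rule is used at all.

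Put $n=|E|$. We show that the bound (1.1) becomes valid for *every* choice of moves when the sum is extended to all pairs of disjoint subsets of $E$. This gives at most $3^{n-1}N$ moves. We also construct long sequences of moves, and obtain the following worst-case results over systems, functions and choices of moves.

1. For fixed $n\ge2$ and $N\to\infty$, the number of moves lies between $(2^{n-3}-o(1))N$ and $2^{n-2}N$ on base polyhedra. On jump systems it is at least $(6^{\lfloor n/2\rfloor}/12-o(1))N$ (Theorem 6.1).
2. On the simplex $\{x\ge 0,\ x(E)=P\}$, for fixed $n\ge2$ and $P\to\infty$, it is $(2^{n-1}-1-o(1))P$ (Theorem 6.2).
3. When $n$ varies with $N$, it is $N^{1+o(1)}$ exactly when $n=o(\log N)$. It is $N^{2-o(1)}$ when $n/\log N\to\infty$, and $\Theta(N^2)$ when $n\ge N^{\varepsilon}$ for a fixed $\varepsilon>0$ (Corollary 6.4).

The closest earlier work known to us concerns singleton congestion games with $P$ players and $n$ resources. For nondecreasing delays, their better responses are improving moves on the simplex. Ieong, McGrew, Nudelman, Shoham and Sun [6] bounded the number of better responses by $O(P^2n)$, even without monotonicity, and gave polynomial lower bounds. Ackermann, Röglin and Vöcking [1] extended the method, which replaces delays by their ranks, to best responses in matroid games. Our quadratic upper bound is an adaptation of that method. The second result above shows that for nondecreasing delays and fixed $n$ the true order is linear in $P$, and it determines the constant.

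Three other ideas have precedents. Distances from a jump system to boxes were studied by Lovász [7]. Bounding a path by the widths of its remaining part goes back to the work of Manselli and Pucci [8] on steepest descent curves (see also [5]). The recursion in Lemma 5.4 resembles Bennett's trade-off for reversible computation [3].

## 2. Definitions

Let $E$ be a set of $n\ge1$ elements. For $x\in\mathbf Z^E$ and $X\subseteq E$ we write $x(X)=\sum_{e\in X}x(e)$ and $\|x\|=\sum_{e\in E}|x(e)|$. A *step* is a vector $s\in\mathbf Z^E$ with $\|s\|=1$. It is a step *from $x$ to $y$* if $\|x+s-y\|<\|x-y\|$. A *finite jump system* is a pair $(E,\mathcal F)$ in which $\mathcal F\subseteq\mathbf Z^E$ is nonempty and finite and satisfies the following axiom.

**(2-SA)** If $x,y\in\mathcal F$, $s$ is a step from $x$ to $y$, and $x+s\notin\mathcal F$, then $x+s+t\in\mathcal F$ for some step $t$ from $x+s$ to $y$.

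We write $3^E$ for the set of ordered pairs of disjoint subsets of $E$, and define

$$f(X,Y)=\max_{x\in\mathcal F}\{x(X)-x(Y)\}\qquad((X,Y)\in3^E).\tag{2.1}$$

This is the bisubmodular function describing the convex hull of $\mathcal F$ (see [4]), but only (2.1) will be used. Let $u(e)$ and $l(e)$ be the maximum and the minimum of $x(e)$ over $\mathcal F$. The *width* of the system is $\sum_{e\in E}\{u(e)-l(e)\}$, which equals (1.1). The system has *constant sum* if $x(E)$ is constant on $\mathcal F$. Such systems are the sets of integral points of bounded integral base polyhedra.

For a finite box $Q\subseteq\mathbf Z^E$ and a point $x^0\in Q$, the sets

$$\{x\in Q\mid x(E)\equiv x^0(E)\ (\mathrm{mod}\ 2)\},\qquad\{x\in Q\mid x(E)=x^0(E)\}\tag{2.2}$$

satisfy (2-SA). In the first, any step $t$ from $x+s$ to $y$ will do. In the second, take one with $t(E)=-s(E)$.

Let $w(x)=\sum_{e\in E}w_e(x(e))$, where each $w_e:\mathbf R\to\mathbf R$ is convex. A minimizer of $w$ over $\mathcal F$ is called *optimal*.

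**Theorem 2.1** ([2, Corollary 4.2]): *A point $x\in\mathcal F$ is optimal if $w(x)\le w(y)$ for all $y\in\mathcal F$ with $\|y-x\|\le2$.* □

## 3. A Descent Algorithm

**A descent algorithm**

**Input:** a finite jump system $(E,\mathcal F)$, a separable convex function $w$ and a point $x^0\in\mathcal F$.

**Step 0:** Set $x\leftarrow x^0$.

**Step 1:** If no $y\in\mathcal F$ satisfies $\|y-x\|\le2$ and $w(y)<w(x)$, return $x$.

**Step 2:** Choose any such $y$, set $x\leftarrow y$ and go to Step 1.

(End)

By Theorem 2.1 the output is optimal. A *descent of length $T$* is a sequence $x^0,\dots,x^T$ in $\mathcal F$ with

$$\|x^{k+1}-x^k\|\le2,\qquad w(x^{k+1})<w(x^k)\qquad(0\le k<T).\tag{3.1}$$

The descents are exactly the initial parts of runs of the algorithm.

Let $L(n,N)$ be the greatest length of a descent, over all finite jump systems with at most $n$ elements and width at most $N$ and all separable convex functions. Define $L_0(n,N)$ in the same way for systems of constant sum.

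**Remark 3.1:** In [2] a move $x\to x+s+t$ is permitted only if $x+s\notin\mathcal F$. This holds automatically in the systems (2.2), which supply all our lower bounds. Our results therefore hold under either convention. □

## 4. Upper Bounds

The purpose of this section is to prove the following.

**Theorem 4.1:** *Let $x^0,\dots,x^T$ be a descent for a separable convex function over a finite jump system with $n$ elements and width $N$. Then:*

(i) $T\le\sum_{(X,Y)\in3^E}f(X,Y)\le3^{n-1}N$.

(ii) $T\le(3^n-1)\|x^0-x^*\|$ *for every optimal $x^*$.*

(iii) $T\le N(N+1)/2$.

(iv) *If the system has constant sum, then*

$$T\le\sum_{X\subseteq E}f(X,\emptyset)-2^{n-1}f(E,\emptyset)\le2^{n-2}N.\tag{4.1}$$

□

For integers $\xi$ with $l(e)<\xi\le u(e)$ put $\delta_e(\xi)=w_e(\xi)-w_e(\xi-1)$. There are $N$ such slopes, and $\delta_e$ is nondecreasing. Hence for each $\lambda>0$ there are integers $l(e)\le a_\lambda(e)\le b_\lambda(e)\le u(e)$ such that

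$$\delta_e(\xi)\le-\lambda\iff\xi\le a_\lambda(e),\qquad\delta_e(\xi)\ge\lambda\iff\xi>b_\lambda(e).\tag{4.2}$$

The distance from $x$ to the box $[a_\lambda,b_\lambda]$ is the separable convex function

$$D_\lambda(x)=\sum_{e\in E}\max\{0,\ x(e)-b_\lambda(e),\ a_\lambda(e)-x(e)\}.\tag{4.3}$$

Let $\Lambda$ be the set of nonzero values $|\delta_e(\xi)|$.

**Lemma 4.2:** *Let $x,y\in\mathcal F$ with $\|y-x\|\le2$. If $w(y)\le w(x)$, then $D_\lambda(y)\le D_\lambda(x)$ for all $\lambda>0$. If $w(y)<w(x)$, then $D_\lambda(y)\le D_\lambda(x)-1$ for some $\lambda\in\Lambda$.*

**Proof:** Let $\theta_\lambda(\gamma)$ be $1$ for $\gamma\ge\lambda$, $-1$ for $\gamma\le-\lambda$, and $0$ otherwise. This function is odd and nondecreasing. By (4.2) and (4.3), a step inside the box $[l,u]$ that changes $w$ by $\gamma$ changes $D_\lambda$ by $\theta_\lambda(\gamma)$.

Go from $x$ to $y$ by $\|y-x\|$ steps. Let $\gamma_1\le\gamma_2$ be the changes of $w$ in increasing order, counting a missing step as $0$. Then

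$$w(y)-w(x)=\gamma_1+\gamma_2,\qquad D_\lambda(y)-D_\lambda(x)=\theta_\lambda(\gamma_1)+\theta_\lambda(\gamma_2).\tag{4.4}$$

If $\gamma_1\le-\gamma_2$, then $\theta_\lambda(\gamma_1)\le-\theta_\lambda(\gamma_2)$, which proves the first assertion. If $\gamma_1+\gamma_2<0$, then $\lambda=-\gamma_1$ belongs to $\Lambda$ and $\gamma_2<\lambda$. For this $\lambda$ we have $\theta_\lambda(\gamma_1)=-1$ and $\theta_\lambda(\gamma_2)\le0$. □

For each $k<T$ choose $\lambda_k\in\Lambda$ with $D_{\lambda_k}(x^{k+1})\le D_{\lambda_k}(x^k)-1$. The *type* of $k$ is the pair $(X,Y)\in3^E$ given by

$$X=\{e\mid x^k(e)>b_{\lambda_k}(e)\},\qquad Y=\{e\mid x^k(e)<a_{\lambda_k}(e)\}.\tag{4.5}$$

**Lemma 4.3:** *Let $k$ have type $(X,Y)$ and put $\sigma(y)=y(X)-y(Y)$. Then*

$$\sigma(y)-\sigma(x^k)\le D_{\lambda_k}(y)-D_{\lambda_k}(x^k)\qquad(y\in\mathbf Z^E),\tag{4.6}$$

$$\sigma(x^j)\le\sigma(x^k)-1\qquad(k<j\le T).\tag{4.7}$$

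**Proof:** By (4.3),

$$D_{\lambda_k}(y)\ge\sum_{e\in X}\{y(e)-b_{\lambda_k}(e)\}+\sum_{e\in Y}\{a_{\lambda_k}(e)-y(e)\},$$

and by (4.5) equality holds at $y=x^k$. This gives (4.6). For $j>k$, Lemma 4.2 yields $D_{\lambda_k}(x^j)\le D_{\lambda_k}(x^{k+1})\le D_{\lambda_k}(x^k)-1$. Thus (4.7) follows from (4.6). □

**Proof of Theorem 4.1:** Let $m(X,Y)$ be the number of indices of type $(X,Y)$.

(i) By (4.7), the values of $x^k(X)-x^k(Y)$ at these indices are distinct integers greater than $x^T(X)-x^T(Y)$. None exceeds $f(X,Y)$, so

$$m(X,Y)\le f(X,Y)-\{x^T(X)-x^T(Y)\}.\tag{4.8}$$

Sum over $3^E$. The terms in braces for $(X,Y)$ and $(Y,X)$ cancel, which gives the first inequality. The second follows from $f(X,Y)\le u(X)-l(Y)$, since each element lies in $X$ for $3^{n-1}$ pairs and in $Y$ for $3^{n-1}$ pairs.

(ii) By Lemma 4.2, $D_\lambda(x^*)\le D_\lambda(y)$ for all $y\in\mathcal F$ with $\|y-x^*\|\le2$. Theorem 2.1, applied to $D_\lambda$, shows that $x^*$ minimizes every $D_\lambda$ over $\mathcal F$.

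Suppose $m=m(X,Y)\ge1$. Let $i$ and $k$ be the first and last indices of type $(X,Y)$, and put $\lambda=\lambda_k$. By (4.7), $\sigma(x^i)-\sigma(x^k)\ge m-1$. Hence Lemma 4.2 and (4.6) give

$$D_\lambda(x^0)\ge D_\lambda(x^i)\ge D_\lambda(x^k)+m-1\ge D_\lambda(x^{k+1})+m\ge D_\lambda(x^*)+m.\tag{4.9}$$

Since $D_\lambda$ is the distance to a box, $m\le\|x^0-x^*\|$. By (4.7) the type $(\emptyset,\emptyset)$ does not occur, and (ii) follows.

(iii) If $\lambda$ is the $j$th smallest member of $\Lambda$, then at most $N-j+1$ slopes have absolute value at least $\lambda$. Thus $0\le D_\lambda\le N-j+1$ on $\mathcal F$. The sum $\sum_{\lambda\in\Lambda}D_\lambda$ therefore lies between $0$ and $N(N+1)/2$. By Lemma 4.2 it drops by at least one at every move.

(iv) Adding a multiple of $x(E)$ to $w$ does not change the descents, so we may assume that all slopes are positive. Then $a_\lambda=l$, and every type has $Y=\emptyset$. Summing (4.8) over $X\subseteq E$ gives the first inequality of (4.1).

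The middle expression of (4.1) is the sum of $f(X,\emptyset)+f(E-X,\emptyset)-f(E,\emptyset)$ over the $2^{n-1}$ unordered pairs $\{X,E-X\}$. Each term equals both the range of $x(X)$ and the range of $x(E-X)$ over $\mathcal F$. These two ranges add up to at most $N$, so each term is at most $N/2$. □

## 5. Constructions of Long Descents

Our long descents pass a stream of units through a set of coordinates that returns periodically to the same state.

A *cascade* on a finite, possibly empty, set $K$ of coordinates consists of the following data.

- Each $e\in K$ has an integer range $[-v^-(e),v^+(e)]$ containing $0$. The pairs $(e,\xi)$ with $\xi\ne0$ in this range are the *cells*.
- Each cell has a *level* $c(e,\xi)\in(0,1)$. On each side of $0$, the level is nondecreasing in $|\xi|$.

The *size* $S$ is the number of cells. The cascade is *one-sided* if $v^-=0$, and we then write $v=v^+$. A one-sided cascade is *uniform* if $c(e,\xi)=(2\xi-1)/(2v(e))$ for every cell.

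A *state* is a point $x\in\mathbf Z^K$ within the ranges. It *occupies* the cells $(e,\xi)$ with $0<\xi\le x(e)$ or $x(e)\le\xi<0$. A step thus fills or empties exactly one cell.

An *operation* moves one unit from an origin to a destination. The origin is either an external *source* or a cell emptied by a step. The destination is either an external *sink* or a cell filled by a step. If both are cells, they must belong to different coordinates, and the origin must have the strictly higher level.

A *cycle* is a nonempty sequence of operations that returns to its initial state. Its *throughput* $p$ is the number of units taken from the source, which equals the number given to the sink. We have $p\ge1$, since otherwise the total level of the occupied cells would decrease. The *rate* of the cycle is its number of operations divided by $p$. The *trivial cascade*, with $K=\emptyset$, has a cycle of rate $1$ consisting of one operation from the source to the sink.

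**Theorem 5.1:** *Let $k\ge0$ be an integer and let $\varepsilon>0$.*

(i) *Some uniform cascade on $k$ coordinates has a cycle of rate at least $(1-\varepsilon)2^k$.*

(ii) *Some cascade on $2k$ coordinates has a cycle of rate at least $(1-\varepsilon)6^k$.*

(iii) *For every odd $q\ge1$ and every integer $d\ge1$, some one-sided cascade on $dq$ coordinates has size $S=q(3q+1)^{d-1}$ and a cycle whose throughput divides $S$ and whose rate is at least $2\left(\frac{q+1}{2}\right)^d$.* □

We first explain how cycles give descents. The theorem will then follow from three ways of enlarging a cascade.

**Lemma 5.2:** *Suppose that a cascade of size $S$ on $k$ coordinates has a cycle of throughput $p$ and rate $h$. For every positive multiple $P$ of $p$,*

$$L(k+2,\,S+2P)\ge hP.\tag{5.1}$$

*If the cascade is one-sided, the same holds for $L_0$. If it is uniform, $w$ can moreover be taken quadratic.*

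**Proof:** For $e\in K$ let $w_e(\xi)$ be the total level of the cells of $e$ occupied when $x(e)=\xi$. Its successive differences are nondecreasing, so it extends to a convex function on $\mathbf R$. In the uniform case $w_e(\xi)=\xi^2/(2v(e))$.

Add two coordinates with range $[0,P]$. The first represents the source, starts at $P$ and has cost $\xi^2$. The second represents the sink, starts at $0$ and has cost $(\xi-P)^2$. Lowering the first or raising the second by one saves at least $1$, which exceeds every level.

Repeat the cycle $P/p$ times. Each of the $hP$ operations changes two coordinates by one each and strictly decreases $w$. It preserves the parity of $x(E)$, and in the one-sided case it preserves $x(E)$. We thus obtain a descent in one of the systems (2.2), of width at most $S+2P$. □

In what follows a cycle is often run inside a larger cascade, with its levels changed in an order-preserving way. Its source and sink may then be replaced by two different coordinates outside $K$. This is legitimate when the cells emptied in the first lie above those filled in the second, with the cells used by the cycle strictly between them.

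In the next three lemmas, $A$ is a cascade of size $S$ on $K$. It has a cycle of throughput $p$ and rate $h$ with initial state $z$.

**Lemma 5.3:** *Suppose that $A$ is uniform, and let $M$ be a positive multiple of $p$. Some uniform cascade on $|K|+1$ coordinates has a cycle of rate at least $2hM/(M+2S)$.*

**Proof:** Give each $e\in K$ the range $[0,3v(e)]$, add a coordinate $g$ with range $[0,3M]$, and take uniform levels. The top thirds of the coordinates in $K$ form a copy of $A$ with levels $(2+c)/3$. Their bottom thirds form a copy with levels $c/3$. The middle third of $g$ has levels in $(1/3,2/3)$.

Start with $x=2v+z$ on $K$ and $x(g)=M$, and proceed as follows.

1. Run the cycle $M/p$ times in the top copy, with $g$ as its sink.
2. Send $2S$ units to the sink, so that $x=z$ on $K$.
3. Run the cycle $M/p$ times in the bottom copy, with $g$ as its source.
4. Take $2S$ units from the source, so that $x=2v+z$ on $K$.

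This is a cycle of throughput $M+2S$ with at least $2hM$ operations. □

Lemma 5.3 nearly doubles the rate when $M$ is much larger than $S$. The next construction, used with $M=S$, increases the rate and the size by comparable factors.

**Lemma 5.4:** *Suppose that $A$ is one-sided. Let $q\ge1$ be an integer and $M$ a positive multiple of $p$. Some one-sided cascade on $|K|+q$ coordinates has size $(q+1)S+q(M+S)$ and a cycle of throughput $M+S$ with at least $(q+1)hM$ operations.*

**Proof:** Stack copies $A_0,\dots,A_q$ of $A$ in the coordinates $K$. The copy $A_i$ consists of the cells $(e,\,iv(e)+\xi)$ for $1\le\xi\le v(e)$, with levels

$$\frac{2i+c(e,\xi)}{2q+1}.$$

Add coordinates $g_1,\dots,g_q$, where $g_i$ has $M+S$ cells of level $(2i-\frac12)/(2q+1)$. Write $g_0$ for the sink and $g_{q+1}$ for the source. Thus $A_i$ lies below $g_{i+1}$ and above $g_i$.

Start with all copies full and $g_1,\dots,g_q$ empty. For $i=q,q-1,\dots,0$ do the following.

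1. Move units from $A_i$ to $g_i$ until $x=iv+z$ on $K$.
2. Run the cycle $M/p$ times in $A_i$, with source $g_{i+1}$ and sink $g_i$.
3. Move the remaining units of $A_i$ to $g_i$, so that $x=iv$ on $K$.

Stage $i$ delivers exactly $M+S$ units to $g_i$. For $i\ge1$, the next stage removes $M$ of them. Hence all stages can be carried out. At their end $x=0$ on $K$, and each of $g_1,\dots,g_q$ holds $S$ units.

Now, for $i=0,1,\dots,q$ in this order, fill $A_i$ with $S$ units from $g_{i+1}$. This restores the initial state. The source has supplied $M+S$ units, and the executions of item 2 contain $(q+1)hM$ operations in all. □

The last construction uses both sides of $0$.

**Lemma 5.5:** *For every $h'<6h$, some cascade on $|K|+2$ coordinates has a cycle of rate greater than $h'$.*

**Proof:** Fix $\eta>0$. We build six *layers* in the coordinates $K$. Layer $i$ is a copy of $A$ in which every cell is replaced by $r_i$ consecutive cells of equal level. On each side of each coordinate, the layers are placed in the order $1,\dots,6$ away from $0$. Let $S_i$ be the total size of the first $i$ layers, with $S_0=0$. Choose the positive integers $r_i$ successively so that

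$$hS_{i-1}\le\eta r_i.\tag{5.2}$$

Let $M$ be a positive common multiple of the numbers $r_ip$. Add a coordinate $g$ with range $[-M,2M]$ and a coordinate $g'$ with range $[-M,M]$. Divide their cells into five blocks:

| Block | Cells |
|---|---|
| $B_1$ | $(g,\xi)$ with $0<\xi\le M$ |
| $B_2$ | $(g',\xi)$ with $\xi<0$ |
| $B_3$ | $(g,\xi)$ with $\xi<0$ |
| $B_4$ | $(g',\xi)$ with $\xi>0$ |
| $B_5$ | $(g,\xi)$ with $\xi>M$ |

Write $B_0$ for the sink and $B_6$ for the source. Give the cells of $B_i$ the level $i/6$ for $1\le i\le5$. Give the cells of layer $i$ the levels $(i-1+c)/6$. Then layer $i$ lies between $B_{i-1}$ and $B_i$, and the levels are monotone as required.

Represent a state $y$ of $A$ in layer $i$ as follows. If $y(e)=0$, put $x(e)=0$. Otherwise let $x(e)$ have the sign of $y(e)$ and occupy, on that side, all cells of the lower layers and $r_i|y(e)|$ cells of layer $i$. An operation of $A$ is imitated in three parts.

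1. If its destination is a cell of a coordinate currently at $0$, fill the lower layers on that side from the external source.
2. Perform the operation $r_i$ times in layer $i$, with $B_i$ in place of the source and $B_{i-1}$ in place of the sink.
3. If the operation takes the coordinate of its origin to $0$ in $A$, empty the lower layers of that coordinate into the external sink.

One imitated cycle has $r_ihp$ operations in part 2. It takes $r_ip$ units from $B_i$ and gives $r_ip$ units to $B_{i-1}$. By (5.2), part 1 takes at most $hpS_{i-1}\le\eta r_ip$ extra units from the source.

A *pass through layer $i$* starts with $x=0$ on $K$. It reaches the representative of $z$ by taking at most $S_6$ units from the source. It then imitates the cycle $M/(r_ip)$ times, and finally empties $K$ into the sink. A pass therefore moves $M$ units from $B_i$ to $B_{i-1}$, has at least $hM$ operations, and takes at most $\eta M+S_6$ extra units from the source.

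Start with $(x(g),x(g'))=(M,0)$ and pass through the layers $6,5,1,4,3,2$ in this order. The pair $(x(g),x(g'))$ changes as

$$(M,0)\to(2M,0)\to(M,M)\to(0,M)\to(-M,0)\to(0,-M)\to(M,0).\tag{5.3}$$

In each pass, the cells of $g$ and $g'$ that are emptied and filled are exactly those of the prescribed blocks. We obtain a cycle of rate at least

$$\frac{6hM}{M+6\eta M+6S_6}.\tag{5.4}$$

This exceeds $h'$ if we first take $\eta$ small and then $M$ large. □

**Proof of Theorem 5.1:** Start with the trivial cascade. For (i), apply Lemma 5.3 $k$ times, each time with $M$ sufficiently large. For (ii), apply Lemma 5.5 $k$ times.

For (iii), Lemma 5.4 with $M=1$ gives size $q$, throughput $1$ and rate at least $q+1$. This is the case $d=1$. To go from $d$ to $d+1$, apply the lemma with $M=S$, which is a multiple of the throughput. The new size is $(3q+1)S$. The new throughput $2S$ divides it because $q$ is odd. The rate is multiplied by at least $(q+1)/2$. □

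## 6. The Main Results

We first keep the dimension fixed.

**Theorem 6.1:** *For fixed $n\ge2$ and $N\to\infty$,*

$$(2^{n-3}-o(1))N\le L_0(n,N)\le2^{n-2}N,\tag{6.1}$$

$$\left(\tfrac1{12}\,6^{\lfloor n/2\rfloor}-o(1)\right)N\le L(n,N)\le3^{n-1}N.\tag{6.2}$$

*The lower bound in (6.1) holds even for separable convex quadratic functions.*

**Proof:** The upper bounds are contained in Theorem 4.1. For the lower bounds fix $\varepsilon>0$. Take the cascade of Theorem 5.1(i) with $k=n-2$, or that of Theorem 5.1(ii) with $k=\lfloor n/2\rfloor-1$. Apply Lemma 5.2 with the largest multiple $P$ of $p$ such that $S+2P\le N$. Since $S$ and $p$ do not depend on $N$, we have $P/N\to1/2$. As $\varepsilon$ is arbitrary, the bounds follow. □

Thus, at equal and sufficiently large width, jump systems admit descents longer than those of base polyhedra by a factor exponential in $n$.

On the simplex $\Delta_P=\{x\in\mathbf Z^E\mid x\ge0,\ x(E)=P\}$, the first bound in (4.1) is asymptotically exact.

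**Theorem 6.2:** *Every descent in $\Delta_P$ has length at most $(2^{n-1}-1)P$. For fixed $n\ge2$ and $P\to\infty$, there are separable convex functions admitting descents in $\Delta_P$ of length $(2^{n-1}-1-o(1))P$.*

**Proof:** Here $f(X,\emptyset)=P$ for all $X\ne\emptyset$, so (4.1) gives the upper bound.

Let $E=\{1,\dots,n\}$ and fix $\varepsilon\in(0,1)$. For $1\le i<n$, Theorem 5.1(i) gives a one-sided cascade $A_i$ on $\{1,\dots,i-1\}$ with a cycle of rate at least $(1-\varepsilon)2^{i-1}$. Let $p_i$ be its throughput, and shift the levels of $A_i$ into $(-i-1,-i)$. Let $S$ be the total size of these cascades.

From $0$ upward, give coordinate $e$ its cells in $A_{n-1},A_{n-2},\dots,A_{e+1}$, followed by an unlimited *reservoir* $R_e$ of cells of level $-e$. These levels are nondecreasing. The total level of the occupied cells therefore defines a separable convex function $w$, and moving a unit to a lower level decreases $w$.

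For $P>S$, start with all the cascades full and $P-S$ units in $R_1$. We carry out stages $i=1,\dots,n-1$. At the beginning of stage $i$, the cascades $A_i,\dots,A_{n-1}$ are full, $R_i$ holds at least $P-S$ units, and no other cell is occupied. The stage has three parts.

1. Move units from $A_i$ to $R_{i+1}$ until $A_i$ is in the initial state of its cycle.
2. Run the cycle $\lfloor(P-S)/p_i\rfloor$ times, with source $R_i$ and sink $R_{i+1}$.
3. Move all units remaining in $A_i$ and $R_i$ to $R_{i+1}$.

This establishes the condition for stage $i+1$. The resulting descent has length at least

$$(1-\varepsilon)\sum_{i=1}^{n-1}2^{i-1}(P-S-p_i).\tag{6.3}$$

Since $S$ and the $p_i$ do not depend on $P$, and $\varepsilon$ is arbitrary, the theorem follows. □

**Remark 6.1:** Consider a singleton congestion game with $P$ players, $n$ resources and nondecreasing delays $d_e$. A better response is an improving move in $\Delta_P$ for Rosenthal's potential [10], which has $w_e(\xi)=d_e(1)+\dots+d_e(\xi)$. Conversely, every descent in $\Delta_P$ arises from such a game: let all players use all resources, and take the slopes of $w$, plus a constant, as delays. For fixed $n\ge2$, the longest sequence of better responses over these games therefore has length $(2^{n-1}-1-o(1))P$. □

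We now let the dimension vary.

**Theorem 6.3:** *For all integers $n,N\ge2$,*

$$\tfrac19N\min\{2^n,N\}^{3/10}\le L_0(n,N)\le L(n,N)\le N\min\{3^{n-1},N\}.\tag{6.4}$$

*Moreover, if $d\ge1$ is an integer and $n\ge dN^{1/d}$, then*

$$L_0(n,N)\ge\frac{N^2}{3\cdot10^d}.\tag{6.5}$$

**Proof:** The upper bound follows from Theorem 4.1(i) and (iii). For the lower bounds we use the following.

**Claim:** If $q\ge1$ is odd, $d\ge0$, $n\ge dq+2$ and $N\ge(3q+1)^d$, then

$$L_0(n,N)\ge\frac N3\left(\frac{q+1}{2}\right)^d.\tag{6.6}$$

(Proof of Claim) For $d=0$, Lemma 5.2 applied to the trivial cascade gives $L_0(n,N)\ge\lfloor N/2\rfloor\ge N/3$. For $d\ge1$, the cascade of Theorem 5.1(iii) has $p\le S\le N/3$. Let $P$ be the largest multiple of $p$ not exceeding $N/3$. Then $P\ge N/6$ and $S+2P\le N$, so Lemma 5.2 gives (6.6). (End of the proof of Claim)

For (6.4), take $q=3$ and $d=\min\{\lfloor(n-2)/3\rfloor,\lfloor\log_{10}N\rfloor\}$. Since $\log_{10}2>3/10$,

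$$2^d\ge\min\{2^{(n-4)/3},\ \tfrac12N^{3/10}\}\ge\tfrac13\min\{2^n,N\}^{3/10},$$

and (6.6) applies.

For (6.5) we distinguish two cases.

[Case 1]: $N<4^d$.
The right-hand side of (6.5) is less than $N/3$, and the Claim with exponent $0$ suffices.

[Case 2]: $N\ge4^d$.
Let $q$ be the largest odd integer with $3q+1\le N^{1/d}$. Then $q\ge1$ and $dq+2\le d(3q+1)\le n$. By maximality, $N^{1/d}<3q+7\le5(q+1)$. Hence $(q+1)/2>N^{1/d}/10$, and (6.6) gives (6.5). □

**Corollary 6.4:** *Let $n=n(N)\ge2$ and $N\to\infty$. The following hold for $L$, and also for $L_0$.*

(i) $L(n,N)=O(N)$ *if and only if $n$ is bounded.*

(ii) $L(n,N)=N^{1+o(1)}$ *if and only if $n=o(\log N)$.*

(iii) *If $n/\log N\to\infty$, then* $L(n,N)=N^{2-o(1)}$.

(iv) *If $n\ge N^\varepsilon$ for a fixed $\varepsilon>0$, then* $L(n,N)=\Theta(N^2)$.

**Proof:** Statements (i) and (ii), and the upper bounds in (iii) and (iv), follow from (6.4).

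For (iii), fix an integer $r\ge2$ and put $d=\lceil\log_rN\rceil$. Then $dN^{1/d}\le rd\le n$ for large $N$, and (6.5) gives $L_0(n,N)\ge N^{2-\log_r10}/30$. Here $r$ may be arbitrarily large.

For (iv), apply (6.5) with a fixed integer $d>1/\varepsilon$. □

**Remark 6.2:** Two quantities remain undetermined. One is the exact exponential base in (6.2), which lies between $\sqrt6$ and $3$. The other is the exponent of $N$ in $L(n,N)$ when $n$ is a constant multiple of $\log N$. □
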